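\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\renewcommand{\P}{\mathsf P}
\newcommand{\E}{\mathsf E}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,{\rm d}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\begin{document}

\title{On exact confidence regions under arbitrary truncation:\\ two observations give finite expected volume\\ in every dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Exact confidence intervals computed from truncated data can have infinite expected width, even for a normal mean. We show that, for the natural parameter of an exponential family, a second observation removes this difficulty, whatever the dimension and the truncation. For every natural exponential family of densities $f_\theta$ on $\R^d$, we construct from two observations an exact nonrandomized confidence region with expected volume at most $(2\pi e)^d e^{O(\sqrt d)}\int f_\theta^2$ at every $\theta$. No smoothness or convexity is assumed, and the constant $2\pi e$ is best possible. For bounded densities, $n$ observations give $n-1$ finite moments of the volume, and no larger order is valid in all dimensions. The region is obtained by pivoting the distribution function of the likelihood divided by the square root of a suitable marginal density. For a real parameter, we prove that the time-truncated exponential distribution is the worst case for the classical pivoting method, and we characterize the log-concave location families in which finite expected width is attainable under every truncation.
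\end{abstract}

\section{Introduction}

Exact confidence limits for a real parameter are usually found by equating the cumulative distribution function (CDF) of a statistic to two prescribed levels and solving for the parameter; see Casella and Berger (2002, Sec.~9.2.3). Barlow et al.~(1968) applied this device to life-tests that end at a fixed time. Balakrishnan et al.~(2014) discovered that, for the exponential mean in such tests, the equations have no solution with positive probability. They completed the interval so that it stays exact, found its expected width to be infinite, and doubted that any method could combine finite expected width with correct coverage in that problem. They then asked whether truncation always obstructs the method, noting that the equations may fail for a truncated logistic location family but not for a truncated normal one.

Solvability of the equations has since turned out not to be enough. Truncated exponential families are the basic models of conditional inference after selection (Fithian et al., 2014; Lee et al., 2016). For a normal observation truncated to a finite union of intervals, Kivaranovic and Leeb (2021) proved that pivoting the CDF gives infinite expected width precisely when the truncation set is bounded on at least one side. For a normal observation selected because it exceeds some others, Hoff and Tokdar (2025) showed that every procedure with conditional coverage has this defect. The width becomes bounded if the selection is randomized or uses only part of the data (Kivaranovic and Leeb, 2020), but this requires control over the truncation. All these results concern a one-dimensional normal model. In higher dimensions, Daskalakis et al.~(2018) obtained estimation guarantees for normal samples truncated to general sets, with sample sizes that grow with the dimension.

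Here we ask when exact coverage and finite expected size are compatible if the truncation is arbitrary. Let $h\geq0$ be a measurable function on $\R^d$ which is not almost everywhere zero, and consider the densities
\begin{equation}\label{family}
f_\theta(x)=h(x)e^{\theta\cdot x}/Z(\theta),\qquad \theta\in\Theta=\Big\{\theta: Z(\theta)=\int h(x)e^{\theta\cdot x}\dd x<\infty\Big\}.
\end{equation}
We assume only that $\Theta$ has an interior point. By a \emph{truncation} we mean that an observation $x$ is retained with known probability $w(x)$, where $w$ may be the indicator of any measurable set, and that the overall probability of retention $p(\theta)$ is positive. Truncation replaces $h$ by $wh$, so it preserves the form \eqref{family}, and it multiplies the density by at most $1/p(\theta)$. A confidence region $C$, always taken to be jointly measurable in the data and the parameter, has \emph{level} $1-\alpha$ if $\P_\theta(\theta\in C)\geq1-\alpha$ for all $\theta$. It is \emph{exact} if equality holds for all $\theta$. Its Lebesgue measure $|C|$ satisfies
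\begin{equation}\label{pratt}
\E_\theta|C|=\int\P_\theta(\theta'\in C)\dd\theta'
\end{equation}
(Pratt, 1961). Our main result gives, from two independent observations, an exact region with
\begin{equation}\label{main}
\E_\theta|C|\leq(2\pi e)^d\exp\big\{2\sqrt{d\log(6/\alpha)}\big\}\int f_\theta(x)^2\dd x\qquad\mbox{for all }\theta\in\Theta .
\end{equation}
Thus two observations suffice in every dimension, although one does not. The truncation enters only through the last integral, which is at most $1/p(\theta)$ times the supremum of the untruncated density. To our knowledge, no bound of this kind was available even for the bivariate normal distribution.

In Section \ref{pivot}, we construct the region and prove \eqref{main} along with its version for higher moments. In Section \ref{sharp}, we treat larger samples and show that the constant and the number of moments cannot be improved. Section \ref{real} returns to the classical pivoting method and to truncated location families. Some limitations are discussed in Section \ref{discussion}.

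\section{A pivot for arbitrarily truncated exponential families}
\label{pivot}

For a measurable kernel $K\geq0$ on $\R^d\times\R^d$, let
\[
\|K\|=\sup\Big\{\iint u(\theta)K(\theta,x)v(x)\dd\theta\dd x:\ u,v\geq0,\ \|u\|_2\leq1,\ \|v\|_2\leq1\Big\}
\]
be its norm as an operator on $L^2(\R^d)$, and let $K^s$ be its \emph{pointwise} power. For $0<s<1$, put
\[
r=1-s,\qquad \kappa_s=(2\pi)^{rd/2}s^{-d/2}.
\]
Our first lemma is an operator counterpart of a monotonicity property of the entropic transport cost; see Conforti and Tamanini (2021, Theorem 1.1). The proof uses the entropic interpolation, as in Chen et al.~(2016) and Gentil et al.~(2017), but needs no result from that theory.

\begin{lemma}\label{power}
Let $K(\theta,x)=a(\theta)b(x)e^{\theta\cdot x}$, where $a,b:\R^d\to[0,\infty)$ are measurable. If $\|K\|\leq1$, then $\|K^s\|\leq\kappa_s$ for all $s\in(0,1)$.
\end{lemma}
\begin{proof}
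Let $g_t$ be the $N(0,tI_d)$ density and let $\sigma=1/s>1$. After absorbing factors into $a$ and $b$, we may write $K(\theta,x)=a(\theta)g_1(\theta-x)b(x)$. Since $g_1^s=\kappa_sg_\sigma$, we have to show that
\[
J=\iint u(\theta)a(\theta)^s g_\sigma(\theta-x)b(x)^sv(x)\dd\theta\dd x\leq1
\]
for nonnegative $u,v$ of norm at most one. By monotone convergence, we may assume that $\{u>0\}$ is a bounded set on which $u$ and $a$ are bounded away from zero and infinity, that the same is true of $v$ and $b$, and that $J>0$. Fix $\delta>0$ and define, for $0\leq t\leq1$,
\[
\varphi_t=g_{\sigma t}*(ua^s),\quad \psi_t=g_{\sigma(1-t)}*(vb^s),\quad \rho_t=\varphi_t\psi_t/J,\quad \eta_t=\delta+g_t*(a\sqrt{\rho_0}),
\]
where convolution with $g_0$ is the identity. Each $\rho_t$ is a probability density. We claim that
\[
H(t)=\int\rho_t\Big\{\log\eta_t-\frac{\sigma+1}2\log\varphi_t+\frac{\sigma-1}2\log\psi_t\Big\}
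\]
is nondecreasing.

The functions being convolved are bounded and have bounded support. Hence, for $t$ in a compact subset of $(0,1)$, $\rho_t$ and its derivatives have Gaussian decay, while the three logarithms and their derivatives grow at most polynomially. We may therefore differentiate under the integral sign and integrate by parts. With $P=\nabla\log\varphi_t$ and $Q=\nabla\log\psi_t$, we have
\[
\nabla\rho_t=\rho_t(P+Q),\qquad \partial_t\rho_t=\frac\sigma2\,{\rm div}\{\rho_t(P-Q)\}.
\]
Each of $\chi=\varphi,\psi,\eta$ solves $\partial_t\chi=(c/2)\Delta\chi$, with $c=\sigma,-\sigma,1$, respectively. Writing $R=\nabla\log\chi_t$, we get $\partial_t\log\chi_t=(c/2)({\rm div}R+|R|^2)$, and so
\[
\frac{\rm d}{{\rm d}t}\int\rho_t\log\chi_t=\frac12\int\rho_t\big\{c|R|^2-c(P+Q)\cdot R-\sigma(P-Q)\cdot R\big\}.
\]
This equals $-(\sigma/2)\int\rho_t|P|^2$ for $\chi=\varphi$ and $(\sigma/2)\int\rho_t|Q|^2$ for $\chi=\psi$. For $\chi=\eta$, minimization over $R$ followed by the Cauchy--Schwarz inequality bounds it from below by
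\[
-\frac18\int\rho_t|(\sigma+1)P-(\sigma-1)Q|^2\geq-\frac\sigma4\int\rho_t\big\{(\sigma+1)|P|^2+(\sigma-1)|Q|^2\big\}.
\]
Adding the three contributions gives $H'\geq0$ on $(0,1)$.

As $t\downarrow0$, $\varphi_t$ and $\eta_t\geq\delta$ converge boundedly almost everywhere, and $\varphi_t\log\varphi_t$ stays bounded. Moreover, $\psi_t$ converges pointwise, has a uniform Gaussian upper bound, and satisfies $|\log\psi_t(x)|\leq{\rm const}\,(1+|x|^2)$. By dominated convergence, $H$ is continuous at $0$. The same argument with $\varphi$ and $\psi$ interchanged applies at $1$. Hence $H(0)\leq H(1)$.

Substituting $\psi_0=J\rho_0/\varphi_0$, $\varphi_0=ua^s$ and $\eta_0\geq a\sqrt{\rho_0}$, and using Jensen's inequality, we find
\[
H(0)\geq\frac{\sigma-1}2\log J+\frac\sigma2\int\rho_0\log\frac{\rho_0}{u^2}\geq\frac{\sigma-1}2\log J.
\]
In the same way, $\varphi_1=J\rho_1/\psi_1$ and $\psi_1=vb^s$ give
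\begin{align*}
H(1)&=-\frac{\sigma+1}2\log J+\frac\sigma2\int\rho_1\log\frac{v^2}{\rho_1}+\int\rho_1\log\frac{b\eta_1}{\sqrt{\rho_1}}\\
&\leq-\frac{\sigma+1}2\log J+\log\int b\eta_1\sqrt{\rho_1}.
\end{align*}
The last integral equals $\iint\sqrt{\rho_0}\,K\sqrt{\rho_1}+\delta\int b\sqrt{\rho_1}$. Therefore $J^\sigma\leq1+\delta\int b\sqrt{\rho_1}$, and it remains to let $\delta\downarrow0$.
\end{proof}

Equality holds for $K(\theta,x)=g_1(\theta-x)$. What makes the lemma useful here is that $a$ and $b$ are arbitrary, since these are the only factors that truncation changes.

For an integrable $\lambda:\Theta\to[0,\infty]$ with positive integral, define
\[
m_\lambda(x)=\int_\Theta f_\theta(x)\lambda(\theta)\dd\theta,\qquad K_\lambda(\theta,x)=f_\theta(x)\sqrt{\lambda(\theta)/m_\lambda(x)}.
\]
We set $K_\lambda=0$ if $\theta\notin\Theta$, $\lambda(\theta)=\infty$ or $m_\lambda(x)\in\{0,\infty\}$. Note that $\|m_\lambda\|_1=\|\lambda\|_1$ and that $m_\lambda$ vanishes only where $h$ does. By the Cauchy--Schwarz inequality,
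\[
\Big(\iint uK_\lambda v\Big)^2\leq\iint u^2f_\theta\ \iint v^2\frac{f_\theta\lambda}{m_\lambda}\leq\|u\|_2^2\|v\|_2^2 .
\]
Thus Lemma \ref{power} yields $\|K_\lambda^s\|\leq\kappa_s$. Taking $u$ and $v$ proportional to $\sqrt\lambda$ and $\sqrt{m_\lambda}$, we obtain
\begin{equation}\label{average}
\int_\Theta\lambda^{1-r/2}(T\lambda)^{r/2}\leq\kappa_s\|\lambda\|_1,\qquad\mbox{where}\quad T\lambda(\theta)=\Big(\int f_\theta^s\,m_\lambda^{r/2}\Big)^{2/r}.
\end{equation}
If $0<\lambda(\theta)<\infty$, then $\E_\theta K_\lambda(\theta,X)^{-r}=\{T\lambda(\theta)/\lambda(\theta)\}^{r/2}$. So \eqref{average} bounds this negative moment on average over the prior $\lambda$. The next lemma finds a prior for which a bound holds at individual values of $\theta$. Priors designed to secure frequentist coverage appear, with a different construction, in M\"uller and Norets (2016).

\begin{lemma}\label{prior}
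For every $s\in(0,1)$ there is a probability density $\lambda>0$ on $\Theta$ such that $\E_\theta K_\lambda(\theta,X)^{-r}\leq3\kappa_s$ whenever $\lambda(\theta)<\infty$.
\end{lemma}
\begin{proof}
The map $T$ is order preserving and homogeneous of degree one. If $\lambda$ and $\mu$ are probability densities on $\Theta$, then \eqref{average} applied to $\lambda+\mu$ gives $\int\mu^{1-r/2}(T\lambda)^{r/2}\leq2\kappa_s$. By the converse of H\"older's inequality, the supremum of the left side over $\mu$ is $\|T\lambda\|_1^{r/2}$. Hence $\|T\lambda\|_1\leq(2\kappa_s)^{2/r}\|\lambda\|_1$ for every integrable $\lambda$.

Let $\varepsilon=(2\kappa_s)^{-2/r}/2$, take any probability density $\lambda_0>0$ on $\Theta$, and set
\[
\lambda_{j+1}=\lambda_0+\varepsilon T\lambda_j,\qquad j\geq0.
\]
By induction, this sequence is nondecreasing and $\|\lambda_j\|_1\leq2$. Its limit $\lambda$ is integrable and, by monotone convergence, $\lambda\geq\varepsilon T\lambda$ everywhere. Consequently $(T\lambda/\lambda)^{r/2}\leq2^{1+r/2}\kappa_s\leq3\kappa_s$ wherever $\lambda$ is finite. Normalizing $\lambda$ does not change $K_\lambda$.
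\end{proof}

With this prior, consider the statistic
\[
W_\theta(x)=f_\theta(x)/\sqrt{m_\lambda(x)},
\]
set to zero when $m_\lambda(x)\in\{0,\infty\}$, and let $G_\theta$ be the CDF of $W_\theta(X)$ under $\P_\theta$. This CDF is continuous for all but countably many $\theta$. To see this, note that an atom of $G_\theta$ gives a set of positive Lebesgue measure on which $W_\theta$ is a positive constant. Since $W_\theta/W_{\theta'}$ is proportional to $e^{(\theta-\theta')\cdot x}$, two such sets belonging to different parameters meet within a hyperplane, so there can be only countably many. For these exceptional $\theta$, we redefine $W_\theta(x)$ to be the first coordinate of $x$. Then $G_\theta(W_\theta(X))$ is uniform on $(0,1)$ under every $\P_\theta$, and
\begin{equation}\label{region}
C_\gamma(X)=\{\theta\in\Theta:G_\theta(W_\theta(X))\geq\gamma\}
\end{equation}
is an exact $100(1-\gamma)\%$ confidence region. Put
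\[
B_d(\gamma)=(2\pi e)^d\exp\big\{2\sqrt{d\log(3/\gamma)}\big\}.
\]

\begin{theorem}\label{one}
Let $\gamma\in(0,1)$, and choose $s$ so that $s/r=\frac12\sqrt{d/\log(3/\gamma)}$. Then the indicator $I(\theta,x)$ of the relation $\theta\in C_\gamma(x)$ satisfies $\|I\|^2\leq B_d(\gamma)$.
\end{theorem}
\begin{proof}
We may disregard the null set of those $\theta$ that are exceptional or have $\lambda(\theta)=\infty$. For the others, $K_\lambda(\theta,\cdot)$ is a positive multiple of $W_\theta$. Markov's inequality and Lemma \ref{prior} give
\[
G_\theta(W_\theta(x))=\P_\theta\{K_\lambda(\theta,X)\leq K_\lambda(\theta,x)\}\leq3\kappa_sK_\lambda(\theta,x)^r.
\]
Hence $I\leq(3\kappa_s/\gamma)^{t}K_\lambda^s$, where $t=s/r$. By Lemma \ref{power},
\[
\|I\|^2\leq(3/\gamma)^{2t}\kappa_s^{2/r}=(3/\gamma)^{2t}(2\pi)^d(1+1/t)^{(1+t)d}.
\]
Since $(1+t)\log(1+1/t)\leq1+1/(2t)$, this is at most $(2\pi e)^d\exp\{2t\log(3/\gamma)+d/(2t)\}$, which equals $B_d(\gamma)$ for the chosen $t$.
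\end{proof}

We can now prove the main result. The observations may have different carriers $h$, and in particular may be truncated in different ways.

\begin{theorem}\label{two}
Let $X_1,\ldots,X_n$, $n\geq2$, be independent, where $X_j$ has a density $f_{j,\theta}$ of the form \eqref{family} and $\theta\in\R^d$ is a common parameter. Let $\alpha\in(0,1)$, and let $C$ be the intersection of the $n$ regions of Theorem \ref{one} with $\gamma=1-(1-\alpha)^{1/n}$. Then $C$ is an exact $100(1-\alpha)\%$ confidence region and, for every $\theta$,
\[
\E_\theta|C|^{n-1}\leq B_d(\alpha/n)^{n-1}\,\|f_{1,\theta}\|_2\,\|f_{n,\theta}\|_2\prod_{j=2}^{n-1}\|f_{j,\theta}\|_\infty .
\]
In particular, \eqref{main} holds for two identically distributed observations.
\end{theorem}
\begin{proof}
By independence, the coverage probability is $(1-\gamma)^n=1-\alpha$. Let $I_j$ be the indicator kernel of the $j$th region and put
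\[
L_j(x,y)=\int I_j(\theta',x)I_{j+1}(\theta',y)\dd\theta',\qquad 1\leq j\leq n-1.
\]
This is the kernel of the operator $I_j^*I_{j+1}$. As $\gamma\geq\alpha/n$, Theorem \ref{one} gives $\|L_j\|\leq B_d(\alpha/n)$. Now $L_j(X_j,X_{j+1})$ is the volume of the intersection of two of the regions, so it is at least $|C|$. If $M_j$ denotes multiplication by $f_{j,\theta}$, it follows that
\[
\E_\theta|C|^{n-1}\leq\E_\theta\prod_{j=1}^{n-1}L_j(X_j,X_{j+1})=\langle f_{1,\theta},L_1M_2L_2\cdots M_{n-1}L_{n-1}f_{n,\theta}\rangle .
\]
Since $M_j$ has norm $\|f_{j,\theta}\|_\infty$ on $L^2$, the bound follows.
\end{proof}

\begin{remark}
Theorem \ref{one} also says something about a single observation, which is the usual situation after model selection. For every measurable $D\subset\R^d$,
\[
\E_\theta|C_\gamma(X)\cap D|\leq\{B_d(\gamma)|D|\}^{1/2}\|f_\theta\|_2 .
\]
Whatever the selection event, the expected volume within $D$ grows at most like the square root of $|D|$.
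\end{remark}

\begin{remark}
If the natural statistic of one observation has no density, Theorem \ref{two} can be applied to sums over blocks. For a $k$-variate normal distribution with unknown mean and covariance matrix, the statistic $(\sum Y_i,\sum Y_iY_i^\top)$ of $k+2$ observations has a bounded density, because the Wishart density with $k+1$ degrees of freedom is bounded. Truncation multiplies it by at most $p(\theta)^{-k-2}$. So $2k+4$ arbitrarily truncated observations give an exact region of finite expected volume for the natural parameter. For instance, under type-I censoring of lognormal lifetimes this is possible conditionally on at least six failures.
\end{remark}

\begin{remark}
Since $K_\lambda^2=f_\theta(x)\lambda(\theta|x)$ is the product of the sampling and posterior densities, \eqref{average} states that
\[
\E\{f_\theta(X)\lambda(\theta|X)\}^{-r/2}\leq(2\pi)^{rd/2}(1-r)^{-d/2}
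\]
when $\theta$ is drawn from any prior density $\lambda$. Applying Jensen's inequality and letting $r\downarrow0$ shows that the average sampling and posterior entropies, when finite, have sum at most $d\log(2\pi e)$. This explains the constant in \eqref{main}. For bounded marginal densities of compact support, the entropy inequality is also a consequence of Theorem 1.1 of Conforti and Tamanini (2021).
\end{remark}

\section{Larger samples and sharpness of the bounds}
\label{sharp}

Given a random sample of size $n=2m$, we may apply Theorem \ref{two} to the sums of its two halves. These are independent and have the density $f_\theta^{*m}$, which is again of the form \eqref{family}. The resulting volume has the usual order $n^{-d/2}$.

\begin{corollary}\label{rate}
The exact region based on the two half-sums satisfies
\[
\E_\theta|C|\leq B_d(\alpha/2)\,(e/n)^{d/2}\|f_\theta\|_\infty .
\]
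If the sample comes from an arbitrarily truncated $N(\theta,I_d)$ distribution and $p=p(\theta)$, then also
\[
\E_\theta|C|\leq\frac1p\Big(\frac{2\pi e^2}{n}\Big)^{d/2}\exp\big\{2\sqrt{d\log(6/\alpha)}+\sqrt{d\log(1/p)}\big\}.
\]
\end{corollary}
\begin{proof}
For a density $f$, the quantity $N_u(f)=(\int f^{1+u})^{1/u}$ is nondecreasing in $u>0$ and at most $\|f\|_\infty$. We have $N_u(g_1)=(2\pi)^{-d/2}e^{-d\ell(u)/2}$, where $\ell(u)=u^{-1}\log(1+u)$ satisfies $\ell\leq1$ and $\ell'\geq-1/2$. The sharp Hausdorff--Young inequality (Beckner, 1975) states that, for conjugate exponents $1<q\leq2\leq q'$, the ratio $\|\hat f\|_{q'}/\|f\|_q$ is maximized by Gaussian functions. Taking $q'=2m$ and $u=1/(2m-1)$, and using Plancherel's identity, we get
\[
\|f_\theta^{*m}\|_2^2\leq\|g_m\|_2^2\,\frac{N_u(f_\theta)}{N_u(g_1)}=(2\pi n)^{-d/2}\frac{N_u(f_\theta)}{N_u(g_1)} .
\]
Together with Theorem \ref{two}, this gives the first bound. In the normal case $f_\theta\leq g_1(\cdot-\theta)/p$, so for every $v>0$,
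\[
N_u(f_\theta)\leq N_{u+v}(f_\theta)\leq p^{-1-1/v}N_{u+v}(g_1)\leq p^{-1-1/v}e^{dv/4}N_u(g_1).
\]
The infimum over $v$ gives the second bound.
\end{proof}

The usual confidence ball for an untruncated normal mean has volume $(2\pi e/n)^{d/2}e^{O(\sqrt d)}$. Hence, if $\log(1/p)=o(d)$, the $d$th root of our expected volume exceeds that of the usual ball by a factor of at most $\sqrt e+o(1)$. This is uniform in the truncation set and in the even sample size.

For fixed $d$ and $n$, the first bound is of order $1/p$, and this order is attained. Indeed, truncation to a cube of side $\varepsilon$ gives $f_{\theta+\xi}\leq e^{\varepsilon\|\xi\|_1}f_\theta$. Under $\P_\theta$, any region of level $1-\alpha$ then contains each $\theta+\xi$ with $\|\xi\|_1\leq1/(n\varepsilon)$ with probability at least $(1-\alpha)/e$. By \eqref{pratt}, its expected volume is at least of order $\varepsilon^{-d}$, which is the order of $1/p$ as the cube shrinks to a point.

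We turn to the constant in \eqref{main}. Let $B_d^*(\alpha)$ be the infimum of the numbers $B$ such that every family \eqref{family} on $\R^d$ admits a region of level $1-\alpha$, based on two independent observations, with $\E_\theta|C|\leq B\|f_\theta\|_2^2$ for all $\theta$.

\begin{theorem}\label{constant}
For every $\alpha\in(0,1)$, $\log B_d^*(\alpha)=d\log(2\pi e)+O(\sqrt d)$ as $d\to\infty$.
\end{theorem}
\begin{proof}
The upper bound is \eqref{main}. For the lower bound, put $k=d-1$, write $x=(y,z)\in\R^k\times\R$, and let $h$ be the indicator of $\{0<z-|y|^2/2<1\}$. Parametrize $\theta=(\tau\mu,-\tau)$ with $\mu\in\R^k$ and $\tau>0$, so that ${\rm d}\theta=\tau^k\dd\mu\dd\tau$. The change of variables from $(y,z)$ to $(y,u)$, where $u=z-|y|^2/2$, preserves volume. In these variables, $Y\sim N(\mu,I_k/\tau)$ is independent of $U$, which is exponential with rate $\tau$ truncated to $(0,1)$.

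Let $C$ have level $1-\alpha$. Fix $\alpha'\in(\alpha,1)$, put $\varepsilon=(\alpha'-\alpha)/2$, and let $v_k$ be the volume of the centered ball in $\R^{2k}$ with standard normal probability $1-\alpha'$. Choose $R$ so that $\P_\theta(\max_i|Y_i-\mu|>R)\leq\varepsilon$ whenever $1<\tau<2$. For such $\theta$, let $A_\theta$ be the set of samples for which $\theta\in C$ and $\max_i|Y_i-\mu|\leq R$. Then $\P_\theta(A_\theta)\geq1-\alpha'+\varepsilon$. Hence, with probability at least $\varepsilon$, the conditional probability of $A_\theta$ given $(U_1,U_2)$ is at least $1-\alpha'$. The density of $(U_1,U_2)$ is less than $6$, and balls minimize volume among sets of given normal probability. It follows that $|A_\theta|\geq\varepsilon\tau^{-k}v_k/6$.

Now take the true parameter to be $\theta_0=(0,-\tau_0)$. On $A_\theta$, the density of the sample is at least $e^{-2\tau_0}(\tau_0/2\pi)^k\exp\{-\tau_0(|\mu|+R)^2\}$. Integrating over $\mu\in\R^k$ and $1<\tau<2$ in \eqref{pratt}, we obtain, as $\tau_0\downarrow0$,
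\[
\E_{\theta_0}|C|\geq\{1+o(1)\}\frac{\varepsilon v_k}6\Big(\frac{\tau_0}{4\pi}\Big)^{k/2}=\{1+o(1)\}\frac{\varepsilon v_k}6\|f_{\theta_0}\|_2^2 .
\]
So $B_d^*(\alpha)\geq\varepsilon v_k/6$. Finally, the central limit theorem gives $v_k=\pi^k\{2k+O(\sqrt k)\}^k/k!$, and Stirling's formula completes the proof.
\end{proof}

The next result shows that one observation is not enough, and that the order $n-1$ in Theorem \ref{two} is the largest one valid in all dimensions. It applies to the normal distribution truncated to a ball.

\begin{theorem}\label{moments}
Suppose that $h$ vanishes outside the unit ball and is bounded away from zero and infinity on it. Let $C$ be any region of level $1-\alpha$ based on a random sample of size $n\geq1$. Then $\E_\theta|C|^\nu=\infty$ for every $\theta$ and every $\nu\geq\max\{1,\,n-1+2/(d+1)\}$.
\end{theorem}
\begin{proof}
Fix $\theta$ and put $k=(d+1)/2$. Below, $c_1,c_2,\ldots$ are positive constants that do not depend on $R$ or $\xi$. Let $R$ be large and $R\leq|\xi|<2R$, and write $\omega=\xi/|\xi|$ and $D=1-\omega\cdot X$. The volume of a cap of the ball shows that $\P_\theta(D\leq z)$ lies between two positive multiples of $z^k$ for $0<z\leq2$. Hence
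\[
\E_\theta e^{-|\xi|D}\geq c_1R^{-k},\qquad \E_\theta\big(|\xi|De^{-|\xi|D}\big)\leq c_2R^{-k}.
\]
Since $f_{\theta+\xi}=f_\theta e^{-|\xi|D}/\E_\theta e^{-|\xi|D}$, we have $f_\theta\geq c_1R^{-k}f_{\theta+\xi}$ and $\E_{\theta+\xi}D\leq c_2/(c_1R)$. By Markov's inequality, we can choose $z=c_3/R$ so that, with $\P_{\theta+\xi}$-probability at least $(1+\alpha)/2$, all observations satisfy $\omega\cdot X_j\geq1-z$. In that case all the $X_j$, as well as $X_1/|X_1|$, lie within $\sqrt{2z}$ of $\omega$, and so the event
\[
A_R=\big\{|X_1|\geq1-z,\ \ X_j\cdot X_1/|X_1|\geq1-5z\mbox{ for }2\leq j\leq n\big\}
\]
occurs. This event does not depend on $\xi$, and $\P_\theta(A_R)\leq c_4R^{-1-(n-1)k}$.

The coverage condition gives $\P_{\theta+\xi}(\theta+\xi\in C,\,A_R)\geq(1-\alpha)/2$, whence $\P_\theta(\theta+\xi\in C,\,A_R)\geq c_5R^{-nk}$. Let $V_R$ be the volume of $\{\xi:R\leq|\xi|<2R,\ \theta+\xi\in C\}$. Integration over $\xi$ yields $\E_\theta(V_R1_{A_R})\geq c_6R^{d-nk}$. By H\"older's inequality,
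\[
\E_\theta V_R^\nu\geq\frac{\{\E_\theta(V_R1_{A_R})\}^\nu}{\P_\theta(A_R)^{\nu-1}}\geq c_7R^{\nu k-1-(n-1)k}\geq c_7 .
\]
As $|C|^\nu\geq\sum_jV_{2^j}^\nu$, the expectation is infinite.
\end{proof}

\section{Some scenarios with a real-valued parameter}
\label{real}

When $d=1$, the classical method already gives finite expected width, and its worst case can be identified exactly. Let $S$ be the sum of a random sample of size $n$ from \eqref{family}, and let $F(\cdot\,;\theta)$ be its CDF. For $\gamma\in(0,1)$, define
\[
\theta_\gamma=\sup\{\theta\in\Theta:F(S;\theta)>\gamma\},\qquad \sup\varnothing=\inf\Theta .
\]
This is the confidence limit as completed by Balakrishnan et al.~(2014). Let $\theta_\gamma^*$ be the same limit in the family $\P^*_\theta$ with densities proportional to $e^{\theta x}$ on $(0,1)$, $\theta\in\R$. For $\theta<0$, these are exponential lifetimes with failure rate $-\theta$, truncated at time one.

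\begin{proposition}\label{worst}
Suppose that $M=\|f_\theta\|_\infty<\infty$. For all $n\geq1$, $\gamma\in(0,1)$ and $t>0$,
\[
\max\big\{\P_\theta(\theta_\gamma>\theta+Mt),\ \P_\theta(\theta_{1-\gamma}<\theta-Mt)\big\}\leq\P_0^*(\theta_\gamma^*>t)\leq\frac{(q_\gamma/t)^n}{n!},
\]
where $q_\gamma$ is the upper $\gamma$-quantile of the gamma distribution with shape $n$ and scale one. For $n\geq2$, the exact interval $[\theta_{1-\alpha/2},\theta_{\alpha/2}]$ therefore has expected width at most $2nMq_{\alpha/2}/\{(n-1)(n!)^{1/n}\}$.
\end{proposition}
\begin{proof}
By reflection, it is enough to treat $\theta_\gamma$. We may assume that $\theta'=\theta+Mt\in\Theta$, for otherwise the probability is zero. Let $U_i$ be the probability integral transform of $X_i$ under $\P_\theta$, and let $Q$ be the corresponding quantile function. Under $\P_{\theta'}$, the density of $U_i$ is proportional to $e^{MtQ(u)}$. Since $MQ(u)-u$ is nondecreasing, this distribution is stochastically larger than $\P_t^*$. So, if $c$ is the $\gamma$-quantile of the sum under $\P_t^*$, then $\P_{\theta'}(\sum U_i\leq c)\leq\gamma$. By the Neyman--Pearson lemma, $\{F(S;\theta')\leq\gamma\}$ has the largest $\P_\theta$-probability among events of $\P_{\theta'}$-probability at most $\gamma$. Hence
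\[
\P_\theta(\theta_\gamma>\theta')\leq\P_\theta\{F(S;\theta')>\gamma\}\leq\P_\theta\Big(\sum U_i>c\Big)=\P_0^*(\theta_\gamma^*>t).
\]
Under $\P_t^*$, the distance of an observation from $1$ is stochastically smaller than an exponential variable with rate $t$, so $n-c\leq q_\gamma/t$. The last probability is at most $(n-c)^n/n!$, which proves the second inequality. The bound on the width follows by integrating $\min\{1,(q_{\alpha/2}/t)^n/n!\}$ over $t>0$.
\end{proof}

The first inequality is an equality for the time-truncated exponential family at $\theta=0$. Thus, for a given maximal density, no truncation of any family \eqref{family} is worse for the pivoting method than a time constraint on exponential lifetimes.

Outside exponential families, further observations do not always help. Consider, as in the closing question of Balakrishnan et al.~(2014), a location family with densities $e^{-V(y-\theta)}$, $\theta\in\R$. We take $V:\R\to\R$ to be convex, with right derivative $V'$. Then every truncation of the family has monotone likelihood ratio. Let $f_\theta$ and $F_\theta$ now denote the density and CDF of one truncated observation. If $\gamma\in(0,1/2)$ solves $(1-2\gamma)^n=1-\alpha$, then
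\begin{equation}\label{interval}
\{\theta:\gamma\leq F_\theta(Y_i)\leq1-\gamma\mbox{ for }i=1,\ldots,n\}
\end{equation}
is an exact, possibly empty, $100(1-\alpha)\%$ confidence interval.

\begin{theorem}\label{location}
Let $n\geq1$. If
\begin{equation}\label{test}
\int_{-\infty}^\infty\frac{{\rm d}y}{\{1+|V'(y)|\}^n}<\infty,
\end{equation}
then the interval \eqref{interval} has finite expected width under every truncation and at every $\theta$. If \eqref{test} fails, then under truncation to any bounded interval, every region of level $1-\alpha$ has infinite expected Lebesgue measure at every $\theta$.
\end{theorem}
\begin{proof}
By translation, take the true parameter to be zero. A log-concave density is bounded and has exponentially decreasing tails, so the same is true of $f_0$. Put $M=\|f_0\|_\infty$.

Assume \eqref{test}, which forces $V'(y)\to-\infty$ as $y\to-\infty$. For $\theta\geq0$, let $y_\theta$ be the smallest $\gamma$-quantile of $F_\theta$. Then $y_\theta\geq y_0$, and \eqref{interval} contains $\theta$ with probability at most $\P_0(Y\geq y_\theta)^n$. If $y_\theta>\theta/2$, this is exponentially small in $\theta$. Suppose that $y_\theta\leq\theta/2$. The likelihood ratio $L=f_\theta/f_0$ is proportional to $e^{V(y)-V(y-\theta)}$, and this formula extends it to a nondecreasing function on $\R$. On $[y_0-1,\theta/2]$, the derivative of $\log L$ is at least $k_\theta=V'(y_0-1)-V'(-\theta/2)$, which is positive for large $\theta$. Splitting the integral at $y_\theta-1$, we get
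\[
\gamma=\int_{-\infty}^{y_\theta}Lf_0\leq L(y_\theta)\Big(\frac M{k_\theta}+e^{-k_\theta}\Big)\leq L(y_\theta)\frac{M+1}{k_\theta}.
\]
Hence $\P_0(Y\geq y_\theta)\leq1/L(y_\theta)\leq(M+1)/(\gamma k_\theta)$. By \eqref{test}, $k_\theta^{-n}$ is integrable at $+\infty$. Negative $\theta$ are handled by reflection, and \eqref{pratt} gives the first assertion.

Conversely, suppose that the integral diverges, say at $-\infty$, and truncate to $(T_1,T_2)$. For large $\theta$, the derivative of $\log f_\theta$ on this interval lies between $0$ and $|V'(T_1-\theta)|$. Since $f_\theta$ integrates to one and $f_0$ is bounded away from zero there, $f_\theta\leq c\{1+|V'(T_1-\theta)|\}f_0$ for a constant $c$. Any region $C$ of level $1-\alpha$ thus satisfies
\[
\P_0(\theta\in C)\geq(1-\alpha)c^{-n}\{1+|V'(T_1-\theta)|\}^{-n}
\]
for large $\theta$, and the integral in \eqref{pratt} diverges.
\end{proof}

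For densities proportional to $e^{-|y|^\beta}$, $\beta\geq1$, condition \eqref{test} reads $n(\beta-1)>1$. The normal distribution is exactly on the boundary for one observation and satisfies the condition for two. The logistic, Laplace and extreme value distributions fail it for every sample size.

\section{Discussion}
\label{discussion}

The known examples of infinite expected width have different causes. For the exponential mean under type-I censoring, the conditional distribution of the data has a nondegenerate limit as the mean tends to infinity. The same happens in the truncated logistic family. This is an obstruction of the kind studied by Gleser and Hwang (1987), it persists for every sample size, and our results do not remove it. For the truncated normal mean, and more generally for the natural parameter of a family of square integrable densities, the difficulty is confined to a single observation. Theorem \ref{two} removes it without changing the truncation, and Theorems \ref{constant} and \ref{moments} show how far a universal guarantee can go.

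The results require that the truncation be known and act on the observations independently. They control volume and not diameter, and we do not claim that the regions of Section \ref{pivot} are connected or always nonempty. The prior in Lemma \ref{prior} comes from an explicit monotone iteration, but we have not studied the cost of computing it. It remains open whether \eqref{main} can be achieved by convex regions, and whether the factor $\sqrt e$ obtained from Corollary \ref{rate} can be lowered.

\section*{References}

\begin{description}\setlength{\itemsep}{-.5ex}
\item Balakrishnan, N., Cramer, E., Iliopoulos, G.~(2014). On the method of pivoting the CDF for exact confidence intervals with illustration for exponential mean under life-test with time constraints, arXiv:1402.2094.
\item Barlow, R.E., Madansky, A., Proschan, F., Scheuer, E.~(1968). Statistical estimation procedures for the ``burn-in'' process, {\it Technometrics}, 10, 51--62.
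\item Beckner, W.~(1975). Inequalities in Fourier analysis, {\it Annals of Mathematics}, 102, 159--182.
\item Casella, G., Berger, R.L.~(2002). {\it Statistical Inference}, Second edition, Duxbury Press.
\item Chen, Y., Georgiou, T.T., Pavon, M.~(2016). On the relation between optimal transport and Schr\"odinger bridges: a stochastic control viewpoint, {\it Journal of Optimization Theory and Applications}, 169, 671--691.
\item Conforti, G., Tamanini, L.~(2021). A formula for the time derivative of the entropic cost and applications, {\it Journal of Functional Analysis}, 280, 108964; arXiv:1912.10555.
\item Daskalakis, C., Gouleakis, T., Tzamos, C., Zampetakis, M.~(2018). Efficient statistics, in high dimensions, from truncated samples, In: {\it 59th IEEE Symposium on Foundations of Computer Science}, pp.~639--649.
\item Fithian, W., Sun, D., Taylor, J.~(2014). Optimal inference after model selection, arXiv:1410.2597.
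\item Gentil, I., L\'eonard, C., Ripani, L.~(2017). About the analogy between optimal transport and minimal entropy, {\it Annales de la Facult\'e des Sciences de Toulouse}, 26, 569--600.
\item Gleser, L.J., Hwang, J.T.~(1987). The nonexistence of $100(1-\alpha)\%$ confidence sets of finite expected diameter in errors-in-variables and related models, {\it Annals of Statistics}, 15, 1351--1362.
\item Hoff, P., Tokdar, S.~(2025). Selective and marginal selective inference for exceptional groups, arXiv:2509.13538.
\item Kivaranovic, D., Leeb, H.~(2020). A (tight) upper bound for the length of confidence intervals with conditional coverage, arXiv:2007.12448.
\item Kivaranovic, D., Leeb, H.~(2021). On the length of post-model-selection confidence intervals conditional on polyhedral constraints, {\it Journal of the American Statistical Association}, 116, 845--857.
\item Lee, J.D., Sun, D.L., Sun, Y., Taylor, J.E.~(2016). Exact post-selection inference, with application to the lasso, {\it Annals of Statistics}, 44, 907--927.
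\item M\"uller, U.K., Norets, A.~(2016). Coverage inducing priors in nonstandard inference problems, {\it Journal of the American Statistical Association}, 111, 1233--1241.
\item Pratt, J.W.~(1961). Length of confidence intervals, {\it Journal of the American Statistical Association}, 56, 549--567.
\end{description}

\end{document}
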